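# Local Averaging Recovers a Manifold from a Few Entries of Each Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local averaging extracts a manifold from noisy points by pooling neighbors, which presupposes that neighbors can be recognized. We study data for which this appears hopeless: each sample from a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ reveals only $m$ random, possibly noisy, coordinates, and two samples typically share none. We show that a two-stage local averaging method still recovers $\mathcal M$ in polynomial time. For fixed dimension and coherence it needs $m=O(\log N)$ entries per sample, where $N$ is essentially the volume of $\mathcal M$ in units of its reach. Without noise, this number depends neither on $D$ nor on the target accuracy, and $n$ samples give Hausdorff error $O\big((D\log(nD)/mn)^{2/d}\big)$. The rate is minimax optimal up to the logarithm. The order of the threshold is also optimal: with $c\log N$ entries per sample, infinitely many noiseless samples do not identify $\mathcal M$.

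## 1 Introduction

Averaging nearby samples is the simplest way to find points close to an unknown manifold. Shen, Wang, Lamy, Avagyan and Wright [1] proved that it remains accurate when the norm of the noise is comparable to the reach. They also suggested that the true limit lies much further out, and is set by how strongly the noise acts along the *secants* of the manifold.

Missing data, as in rating tables, sparse assays and subsampled images, are a severe test of this principle. Suppose a sample reveals $m$ of its $D$ coordinates. Filling the others with zeros and rescaling gives an unbiased observation whose noise is about $\sqrt{D/m}$ times larger than the signal. Along a secant that is spread over many coordinates, however, the relative noise is only about $1/\sqrt m$. The secant principle thus predicts that $m$ need only exceed the logarithm of the number of essentially different secants.

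The obstacle is to find neighbors. When $m\ll\sqrt D$, a typical pair of samples has no coordinate in common.

We show that the prediction is nevertheless correct, and that local averaging attains it.

> **Results in brief** (fixed $d$, reach and coherence; no noise).
> - If $m\ge C\log N$ and $mn\ge N^CD\log(nD)$, a polynomial-time method has Hausdorff error $\lesssim\big(ND\log(nD)/mn\big)^{2/d}$.
> - No method improves the dependence on $D,m,n$ by more than the logarithm.
> - If $m\le c\log N$, the manifold is not identifiable.

Above the threshold, then, a sample with $m$ entries is worth a fraction $m/D$ of a complete one. The estimate also fills in the missing entries, which gives a matrix completion theorem for matrices whose columns lie on a manifold. Such matrices can have full rank. The method tolerates Gaussian noise of the size studied in [1], up to a power of the coherence.

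The main technical step computes the average of all points that *would* agree with a given sample on its observed coordinates, although no other sample was observed there.

## 2 Relation to the Literature

With complete noiseless samples, the minimax Hausdorff rate is $n^{-2/d}$ up to logarithms [2], and local convex hulls attain it [3]. Complete samples with Gaussian noise are treated in [1, 4, 5]. When the manifold is *known*, a number of random measurements logarithmic in its volume determines a point on it [6]. In our problem the manifold must itself be learned from such measurements.

Low-rank matrix completion [7] covers linear subspaces. It extends to smooth nonlinear models by low-rank approximation [8, 9], but the resulting error bounds decay with $m$ and do not vanish as $n\to\infty$ with $m$ fixed. Nearest-neighbor imputation [10] compares samples on shared coordinates, and a typical pair has some only if $m\gtrsim\sqrt D$. Comparisons along paths avoid this for low-rank models [11].

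The closest precursor is high-rank matrix completion [12]. It treats unions of subspaces through local neighborhoods with polylogarithmically many entries per column, but then needs a number of columns superpolynomial in $D$. Other methods address algebraic varieties [13] and general manifolds [14, 15]. We know of no earlier polynomial-time guarantee for general manifolds with $m$ independent of both $D$ and the accuracy.

We borrow several tools. Compressing a high-order moment tensor by successive principal component analyses is due, for finite mixtures, to Liu and Li [16]; see also [17] and the tensor-train decomposition [18]. The analyses in [16, 17] use the finite number of components. We instead control the discarded part in operator norm, which needs no rank assumption. Our encoding of entries is random binning [19], and our correction of imputed samples is augmented inverse probability weighting [20]. The split into signal and noise averages, and the argument of Lemma E.1(a), come from [1].

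## 3 Problem Formulation

For $v\in\mathbb R^D$ let $|v|=(D^{-1}\sum_iv_i^2)^{1/2}$. Balls, geodesics and reach refer to this norm, so the regime $\sigma\sqrt D\lesssim\tau$ of [1] reads $\sigma\lesssim\tau$ here. We write $d_\infty$ for Hausdorff distance in the stronger norm $\|\cdot\|_\infty$.

Let $\mathcal M\subset[-1,1]^D$ be a smooth compact submanifold without boundary, of dimension $d\ge1$ and reach at least $\tau\in(0,1]$. Let $\nu$ be a probability measure on it. We make two assumptions.

**(A1) Coverage.** For some $N\ge\max\{2,1/\tau\}$, we have $\nu(B(x,\rho))\ge(\rho/\tau)^d/N$ for all $x\in\mathcal M$ and $0<\rho\le\tau$.

**(A2) Incoherence.** For some $\mu\ge1$, all $x,x'\in\mathcal M$ and all unit-speed geodesics $\gamma$,
$$\|x-x'\|_\infty\le\mu|x-x'|,\qquad\|\gamma''\|_\infty\le\mu/\tau .$$

For the uniform measure, the inequality in (A1) holds once $N\ge C_d\operatorname{vol}(\mathcal M)/\tau^d$ [21]. Assumption (A2) prevents the geometry from hiding in a few coordinates. For a linear subspace, $\mu^2/d$ is the usual coherence of [7]. Lemma E.3 gives a broad class of models in which $\mu,\tau,N$ do not depend on $D$.

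We observe $n$ independent samples. Each has a hidden clean point $x\sim\nu$ and consists of $m$ *entries*
$$(i_l,y_l),\qquad y_l=x_{i_l}+z_l,\qquad l=1,\dots,m .$$
The indices $i_l$ are uniform in $\{1,\dots,D\}$, the $z_l$ are $\mathcal N(0,\sigma^2)$, and all are independent of each other and of $x$. We allow $\sigma=0$.

Put $b=\lfloor m/2\rfloor$. The first $b$ indices form the *mask* $\Omega$, with seminorm $|v|_\Omega^2=b^{-1}\sum_{l\le b}v_{i_l}^2$. The last $b$ entries correct a guess $g\in\mathbb R^D$:
$$\hat x(g)=g+\frac Db\sum_{l>m-b}(y_l-g_{i_l})\,e_{i_l}.$$
This is unbiased for $x$ whenever $g$ does not use those entries.

## 4 Main Result: Accuracy of Local Averaging with Missing Entries

For small absolute constants $c_0,c_1$, set
$$h_0=\frac{c_0\tau}{\mu},\qquad r=\frac{c_1\tau}{\mu^5},\qquad K=N\Big(\frac\tau r\Big)^d,\qquad\Lambda=\log(nD).$$
Thus $\log K\asymp\log N+d\log(2\mu)$. The algorithm also uses
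$$L=\lceil200\mu^2\rceil,\quad J=\lceil20\mu^2\log K\rceil,\quad p=\lceil K^{18}\rceil,\quad n_1=\lceil p^7D\Lambda/m\rceil,\quad r_1=5Lr,$$
and, for a large absolute constant $C_2$,
$$k(\rho)=C_2\mu^2\Big(1+\frac{\Lambda\sigma^2\tau^2}{\rho^4}\Big)\frac{D\Lambda}m,\qquad\mathcal H(Q,\rho)=\bigcup_{q\in Q}\operatorname{conv}\big(Q\cap B(q,5\rho)\big).$$

**Algorithm 1: Landmarking from partial samples.** Every batch consists of fresh samples. Batches in Stage I have size $n_1$.

*Stage I.*

1. **Encode.** For each entry $(i,y)$, clip $y$ to $\bar y\in[-1,1]$ and draw a uniform shift $s\in\{0,\dots,L-1\}$. Its *label* is $\ell=\lfloor(\bar y/r+s)/L\rfloor$. Represent the entry by $u=\sqrt{DL}\,e_{(i,s,\ell)}$, in the Euclidean space with one orthonormal basis vector per triple. A sample gives $u_1,\dots,u_m$.
2. **Compress.** Average $u_{2l-1}u_{2l}^\top$ over $l\le b$ and over a batch, and symmetrize. Let the rows of $V_1$ be the top $p$ orthonormal eigenvectors, or all of them if there are fewer. For $j=2,\dots,J$, put $B_j=V_{j-1}\otimes V_1$ and
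$$\xi=B_j(u_1\otimes\dots\otimes u_j),\qquad\xi'=B_j(u_{j+1}\otimes\dots\otimes u_{2j}).$$
Obtain $U_j$ in the same way from the average of $\xi\xi'^\top$ over a batch, and set $V_j=U_jB_j$. The *feature* of a sample is $\Phi=V_J(u_1\otimes\dots\otimes u_J)$, evaluated recursively.
3. **Average around seeds.** Draw $\lceil K^4\rceil$ seed samples and one batch, indexed by $a$. For each seed, with feature $\Phi$, compute
$$(\hat Z,\hat S)=\frac1{n_1}\sum_a\langle\Phi,\Phi_a\rangle\,\big(1,\hat x_a(0)\big).$$
Keep $q=\hat S/\hat Z$ if $\hat Z\ge K^{-2}/4$.
4. **Average over balls.** For each kept $q$, average $\hat x(0)$ over the samples of a batch that satisfy $b^{-1}\sum_{l\le b}(y_l-q_{i_l})^2\le10r_1^2$. These averages form the landmark set $Q_0$.

*Stage II.* Call a mask *admissible* if $|q-q'|_\Omega\ge|q-q'|/2$ for all $q,q'\in Q_0$ with $|q-q'|\ge h_0/2$. Start from $Q=Q_0$ and $\rho=h_0$. While $\rho$ exceeds the target scale $h$, repeat:

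5. **Impute.** Draw $\lceil4N(32\tau/\rho)^dk(\rho)\rceil$ samples and keep those with admissible masks. For each, find $g\in\mathcal H(Q,\rho)$ minimizing $\sum_{l\le b}(y_l-g_{i_l})^2$.
6. **Average.** Choose a maximal $\rho/8$-separated set of centers among the $g$'s. For each center, average $\hat x(g)$ over the samples whose $g$ lies within $\rho/8$ of it. Replace $Q$ by these averages, and halve $\rho$.

Output $\widehat{\mathcal M}=\mathcal H(Q,\rho)$.

**Theorem 4.1 (Landmarking Accuracy from Partial Samples).** *There are absolute constants $c_0,c_1,C_1,C_2$ with the following property. Assume (A1), (A2), $\sigma\le r$ and*
$$C_1\mu^2\log K\le m\le D .$$

***Stage I (Coarse Localization).** If $n\ge K^{C_1}D\Lambda/m$, then $d_\infty(Q_0,\mathcal M)\le c_0h_0$ with probability at least $0.99$.*

***Stage II (Fine Refinement).** Suppose also that $h\in(0,h_0]$ satisfies $h\ge C_1\sigma\sqrt{\Lambda/m}$ and*
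$$n\ge C_1^d\,\mu^2N\Big(\frac\tau h\Big)^d\Big(1+\frac{\Lambda\sigma^2\tau^2}{h^4}\Big)\frac{D\Lambda}m.\tag{4.1}$$
*Then, with probability at least $0.98$,*
$$d_\infty(\widehat{\mathcal M},\mathcal M)\le145\,\mu h^2/\tau .$$
*The algorithm uses at most $n$ samples and runs in time polynomial in $n$ and $D$.*

Without noise, the accuracy improves indefinitely while $m$ stays fixed.

**Corollary 4.2 (Manifold Completion).** *Let $\sigma=0$ and assume the hypotheses of Stage I. For a suitable $h$, with probability at least $0.98$,*
$$d_\infty(\widehat{\mathcal M},\mathcal M)\le\varepsilon:=C\mu\tau\Big(\frac{\mu^2ND\Lambda}{mn}\Big)^{2/d}.$$
*On this event, least squares over $\widehat{\mathcal M}$ recovers all $D$ coordinates of any sample with an admissible mask to within $C\mu\varepsilon$. A fresh mask is admissible with probability at least $1-e^{-cm/\mu^2}$.*

Neither the number of entries nor the number of samples can be substantially reduced.

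**Theorem 4.3 (Lower Bounds).** *For each $d$ there are constants $\mu,\tau,N_0,c>0$ such that the following hold, with Hausdorff distance measured in $|\cdot|$.*

*(a) Let $D$ be a multiple of $8000(d+1)m$. There are two connected manifolds at distance at least $c$, whose uniform measures satisfy (A1) and (A2) with $N=N_02^{20m}$, and whose samples have the same law for every $\sigma\ge0$.*

*(b) Let $D$ be a multiple of $4d$, let $1/h$ be a positive integer, and let $mn\le cDh^{-d}(1+\sigma^2/h^4)$. Every estimator has error at least $ch^2$ with probability at least $1/5$, on some $(\mathcal M,\nu)$ satisfying (A1) and (A2) with $N=N_0$.*

## 5 Framework of Analysis and Proof Ideas

### 5.1 Computing a Grouping Probability That Cannot Be Sampled

For a seed, let $W(x')$ be the probability that $x'$ would receive the seed's first $J$ labels if it were observed at the same coordinates with the same shifts. This is the counterpart of the grouping probability in [1]. For $x'$ far from the seed, its mean is at most $e^{-J/2\mu^2}$. So $J\asymp\mu^2\log K$ entries localize the average $\int Wx'\,d\nu\big/\int W\,d\nu$.

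Waiting for a sample observed at those coordinates would take about $(D/m)^J$ draws. But $W(x')=\langle A,\psi(x')^{\otimes J}\rangle$, where $A=u_1\otimes\dots\otimes u_J$ encodes the seed and $\psi(x')=\mathbb E[u\mid x']$. The norm of $A$ is huge, yet $\mathbb EAA^\top\preceq I$. It therefore suffices to know one moment tensor of $\nu$ to Frobenius accuracy $K^{-C}$. Steps 2 and 3 achieve this from $K^CD\Lambda$ entries.

### 5.2 Decomposition into Signal Error and Imputation Error

A landmark in Stage II is an average of clean points plus an average of centered errors. The clean points lie in a ball of radius less than $\rho$, so their average is within $O(\mu\rho^2/\tau)$ of $\mathcal M$. Without noise, the centered errors are proportional to the imputation error $g-x$, which is itself of second order in $\rho$. A landmark therefore needs only about $\mu^2D\Lambda$ entries, however small $\rho$ is.

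When $m$ is fixed, a constant fraction of masks can confuse distant points, and such samples could overwhelm a small neighborhood. The admissibility test removes them. Passing it on the coarse landmarks certifies a mask for every secant of $\mathcal M$, at all scales.

## 6 Discussion, Limitation, and Future Work

For erasures, the logarithmic threshold suggested by the secant principle is a limit on identifiability, and local averaging reaches it in polynomial time. We do not address the original question of [1] about Gaussian noise far above the reach.

The threshold is sharp in $N$ for fixed $d$ and $\mu$. We do not know whether its factor $\mu^2$, or the factor $\mu^{-5}$ in the noise condition, is needed. With noise, our guarantee stops at accuracy of order $\mu\sigma^2\Lambda/(m\tau)$. The exponent of $K$ in Stage I is absolute but far too large for practice. The algorithm also takes $d,\mu,\tau,N,\sigma$ as inputs. A cheaper first stage, and missingness that depends on the signal, are natural next problems.

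## Appendix A: Analyzing Landmarking

We fix $c_0$ small, then $c_1$ small, then $C_2$ and $C_1$ large. The letters $c,C$ denote absolute constants, except in Appendix D and Lemma E.3. Since $K\ge\mu^5/c_1$, we may assume that $K$ is large and that $J,L\le K$. Also $1/r\le K$, and every $r$-ball centered on $\mathcal M$ has mass at least $1/K$.

Write $\eta(\rho)=\mu\rho^2/\tau$, so that $\eta(\rho)\le c_0\rho$ for $\rho\le h_0$. Call a finite set $Q$ *$\rho$-accurate* if

- every $q\in Q$ is within $\eta(\rho)$ of $\mathcal M$ in $\|\cdot\|_\infty$, and
- every $x\in\mathcal M$ is within $\rho$ of $Q$ in $|\cdot|$.

We use two elementary facts. By (A1) and a packing argument, for $\rho\le\tau$,
$$\mathcal M\text{ has a }\rho\text{-net of at most }N(2\tau/\rho)^d\text{ points.}\tag{A.1}$$
For a secant $v=x-x'$ and a uniform index $i$,
$$\mathbb P\big(|v_i|\ge|v|/2\big)\ge3/(4\mu^2),\tag{A.2}$$
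because $|v|^2\le|v|^2/4+\mu^2|v|^2\,\mathbb P(|v_i|\ge|v|/2)$.

**Proof of Theorem 4.1.**

*(a) Averaging around seeds.* By Proposition B.1, with probability $1-C/K$, each kept $q$ is within $r_1$ of the clean point $x_q$ of its seed, and these points $x_q$ form a $3r$-net of $\mathcal M$. Condition on this event.

*(b) Averaging over balls.* Fix a kept $q$, and consider a fresh sample with clean point $x$.

If $|x-x_q|\le r$, the statistic in Step 4 has mean $|x-q|^2+\sigma^2\le5r_1^2$. The sample is then accepted with probability at least $1/2$.

Call $x$ *far* if $v=x-x_q$ has $|v|>100\mu r_1$. Write $y_l-q_{i_l}=v_{i_l}+w_l$, where $\mathbb Ew_l^2\le2r_1^2$. For far $x$, Markov's inequality gives $\mathbb P(|w_l|>|v|/4)\le1/(4\mu^2)$. By (A.2), each entry has $|y_l-q_{i_l}|\ge25\mu r_1$ with probability at least $1/(2\mu^2)$. Acceptance requires fewer than $b/(4\mu^2)$ such entries. By Chernoff's bound, this has probability at most $e^{-b/16\mu^2}\le K^{-10}$.

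By Chernoff's and Markov's inequalities, with probability $1-2K^{-5}$ at least $n_1/(4K)$ samples are accepted, and at most $n_1K^{-5}$ of them are far. By (A2), their clean average is within $100\mu^2r_1+8K^{-4}$ of $x_q$ in $\|\cdot\|_\infty$. Lemma E.2, with $g=0$ and $\delta=1$, bounds the remaining error by $C\sqrt{K/p^7}\le r$.

Take a union bound over the seeds. With probability $1-C/K\ge0.99$,
$$d_\infty(Q_0,\mathcal M)\le100\mu^2r_1+2r+3\mu r\le C\mu^4r\le c_0h_0=\eta(h_0).$$
This proves Stage I and shows that $Q_0$ is $h_0$-accurate. The stage uses $(J+2)n_1+\lceil K^4\rceil\le n/2$ samples.

*(c) One refinement round.* Suppose $Q$ is $\rho$-accurate with $h<\rho\le h_0$, and write $\eta=\eta(\rho)$. We show that the next set is $\rho/2$-accurate.

By Lemma C.1, a fresh mask is admissible with probability at least $1/2$, independently of the clean point. A ball of radius $\rho/32$ centered on $\mathcal M$ thus contains, in expectation, at least $2k(\rho)$ clean points of retained samples. It contains fewer than $k(\rho)$ with probability at most $e^{-k(\rho)/4}\le(nD)^{-3}$. Apply this to the points of a $\rho/32$-net. Outside these events, every ball of radius $\rho/16$ centered on $\mathcal M$ contains at least $k(\rho)$ such points.

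Put $\varsigma=\sigma\sqrt{\Lambda/m}$. We have $\eta\le c_0\rho$, $\sqrt{\eta\sigma}\le\sqrt{c_1}\,\rho$ and $\varsigma\le\rho/C_1$. So Lemma C.2 gives, for every retained sample,
$$|g-x|\le\rho/32,\qquad\|g-x\|_\infty\le C\mu(\eta+\sigma\sqrt\Lambda).$$

Consider a center with clean point $x$. Its group includes all retained samples with clean points in $B(x,\rho/16)$, so it has at least $k(\rho)$ members. All clean points of the group lie in $B(x,3\rho/16)$. By Lemma E.1(a), their average is within $4\eta(3\rho/16)=9\eta/64$ of $\mathcal M$ in $\|\cdot\|_\infty$.

The groups and the guesses do not use the last $b$ entries. Lemma E.2 therefore bounds the entrywise difference between the landmark and this clean average by
$$C\mu(\eta+\sigma\sqrt\Lambda)\sqrt{\frac{D\Lambda}{b\,k(\rho)}}\le\frac\eta{10}.$$
The total is less than $\eta/4=\eta(\rho/2)$.

For coverage, take any point of $\mathcal M$. Move to a retained clean point, then to its guess, then to a center, then to the clean average of that center's group, and finally to the landmark. The distance traveled is at most
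$$\frac\rho{16}+\frac\rho{32}+\frac\rho8+\frac{5\rho}{32}+\frac\eta{10}\le\frac\rho2 .$$

*(d) Conclusion.* The batch sizes and net sizes grow geometrically. By (4.1) and (A.1), each of the two sums is at most $n/2$. Stage II therefore excludes at most $2n$ events, each of probability at most $(nD)^{-3}$. The final set is $\rho$-accurate with $\rho\le h$, and Lemma E.1(b) gives the error bound.

The computation consists of eigendecompositions in dimension at most $\max\{4DK,p^2\}$, averages, and at most $n^2$ convex quadratic programs. ∎

**Proof of Corollary 4.2.** Take $h=C_1\tau(\mu^2ND\Lambda/mn)^{1/d}$. It satisfies (4.1), and the sample size condition of Stage I gives $h\le h_0$. Apply Theorem 4.1 and Lemmas C.1 and C.2. The last of these is deterministic when $\sigma=0$. ∎

## Appendix B: The "Neighbor Weights" Subproblem

**Proposition B.1.** *With probability $1-C/K$, every $q$ kept in Step 3 is within $r_1$ of the clean point of its seed, and the clean points of the kept seeds form a $3r$-net of $\mathcal M$.*

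Let $\psi(x)=\mathbb E[u\mid x]$. Its coordinate $(i,s,\ell)$ equals $(DL)^{-1/2}\,\mathbb P(\ell\mid x,i,s)$. Hence $\langle\psi(x),\psi(x')\rangle$ is the probability that $x$ and $x'$ receive the same label, under a common random $(i,s)$ and independent noise. In particular $\|\psi\|\le1$.

The matrix $\mathbb E[uu^\top\mid x]$ is diagonal with entries $\mathbb P(\ell\mid x,i,s)\le1$. The entries of a sample are independent given $x$, so
$$\mathbb E\big[(u_1\otimes\dots\otimes u_j)(u_1\otimes\dots\otimes u_j)^\top\mid x\big]\preceq I.\tag{B.1}$$

For a seed, put $A=u_1\otimes\dots\otimes u_J$ and
$$W(x')=\langle A,\psi(x')^{\otimes J}\rangle\in[0,1],\qquad(Z,S)=\int W(x')\,(1,x')\,d\nu(x').$$
If the seed has clean point $x$, then $\mathbb E[W(x')\mid x]=\langle\psi(x),\psi(x')\rangle^J$.

**Proof of Proposition B.1.** Condition on the event of Lemma B.3 below. For a seed with clean point $x$, let $F$ be the integral of $W$ over $\{x':|x'-x|\ge4Lr\}$. Lemma B.2 gives $\mathbb EF\le e^{-J/2\mu^2}\le K^{-10}$. By Markov's inequality and a union bound, with probability $1-C/K$ every seed satisfies
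$$F\le K^{-5},\qquad|\hat Z-Z|\le K^{-5},\qquad|\hat S-S|\le K^{-5}.$$
Since $|S-Zx|\le4LrZ+2F$, it follows that
$$|\hat S-\hat Zx|\le4Lr(\hat Z+K^{-5})+4K^{-5}.$$
For a kept seed, divide by $\hat Z\ge K^{-2}/4$ and use $r\ge1/K$. This gives $|q-x|\le5Lr$.

For coverage, Lemma B.2 gives
$$\mathbb E[Z\mid x]\ge K^{-1}(1-4/L)^J\ge K^{-1}e^{-8J/L}\ge K^{-2}.$$
As $Z\le1$, we get $\mathbb P(Z\ge K^{-2}/2\mid x)\ge K^{-2}/2$. By (A.1), $\mathcal M$ has a $2r$-net of at most $K$ points. For each net point, a seed has its clean point within $r$ of it and has $Z\ge K^{-2}/2$ with probability at least $K^{-3}/2$. So, except with probability $Ke^{-K/2}$, every net point has such a seed. These seeds are kept. ∎

**Lemma B.2 (Label Agreement).** *Let $x,x'\in\mathcal M$. If $|x-x'|\le r$, then $\langle\psi(x),\psi(x')\rangle\ge1-4/L$. If $|x-x'|\ge4Lr$, then $\langle\psi(x),\psi(x')\rangle\le1-1/(2\mu^2)$.*

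**Proof.** Clipped values $\bar y\le\bar y'$ receive different labels exactly when $(\bar y/r,\bar y'/r]$ contains an integer congruent to $-s$ modulo $L$. This has probability at most $(1+|\bar y-\bar y'|/r)/L$, and it is certain if $|\bar y-\bar y'|\ge Lr$. Clipping does not increase the error of an entry.

In the first case, $\mathbb E|\bar y-\bar y'|\le r+2\sigma\le3r$, which gives the claim. In the second, (A.2) gives $|x_i-x_i'|\ge2Lr$ with probability at least $3/(4\mu^2)$. Independently, $|z|+|z'|\le Lr$ with probability at least $1-2/L\ge2/3$. Together these events force different labels. ∎

**Lemma B.3 (Compression).** *With probability $1-C/K$ over Step 2,*
$$\mathbb E\big[(\hat Z-Z)^2+|\hat S-S|^2\big]\le K^{-15},$$
*where the expectation is over one seed and the batch of Step 3.*

**Proof.** *Covariance estimates.* Put $B_1=I$ and $U_1=V_1$. Each $B_j$ and $V_j$ has orthonormal rows. The $j$-th empirical matrix $\hat\Sigma_j$ of Step 2 is unbiased for
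$$\Sigma_j=\mathbb E\,(B_j\psi^{\otimes j})(B_j\psi^{\otimes j})^\top,\qquad\operatorname{tr}\Sigma_j\le1 .$$
We claim that, with probability $1-C/K$, all $j\le J$ satisfy $\|\hat\Sigma_j-\Sigma_j\|_{\rm op}\le1/p$.

For $j\ge2$, the vectors $\xi,\xi'$ are independent given $x$ and have dimension at most $p^2$. By (B.1), $\mathbb E\|\xi\xi'^\top\|_F^2\le p^4$. Chebyshev's inequality bounds the failure probability by $p^6/n_1\le1/p$.

For $j=1$ we use the matrix Bernstein inequality [22, Theorem 1.6]. It states that independent centered $H\times H$ matrices with $\|X_a\|_{\rm op}\le R$ satisfy
$$\mathbb P\Big(\Big\|\sum X_a\Big\|_{\rm op}\ge t\Big)\le2H\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big),$$
where $v$ bounds the operator norms of $\sum\mathbb EX_aX_a^\top$ and $\sum\mathbb EX_a^\top X_a$. Condition on the clean points and center the $n_1b$ matrices $u_{2l-1}u_{2l}^\top$. We may take $H\le4DK$, $R=2DL$ and $v=n_1bDL$. Their average deviates from its conditional mean by $1/(2p)$ with probability at most $8DK\exp(-cn_1b/(DLp^2))\le1/K$.

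That conditional mean is an average of $n_1$ independent copies of $\psi\psi^\top$. It is within $1/(2p)$ of $\Sigma_1$ except with probability $4p^2/n_1$. This proves the claim.

Weyl's inequality now gives $\lambda_{p+1}(\hat\Sigma_j)\le2/p$. Hence the projection $\Pi_j=I-U_j^\top U_j$ satisfies
$$\|\Pi_j\Sigma_j\Pi_j\|_{\rm op}\le3/p.\tag{B.2}$$

*The discarded part.* For a vector-valued function $f$ on $\mathcal M$, define the seminorm $\|f\|_*=\|\mathbb E_\nu ff^\top\|_{\rm op}^{1/2}$. If $\|f'\|\le1$ pointwise, then $(f\otimes f')(f\otimes f')^\top\preceq ff^\top\otimes I$, so $\|f\otimes f'\|_*\le\|f\|_*$. The same holds with the factors reversed.

The orthogonal projections $P_j=V_j^\top V_j$ satisfy
$$I-P_j=(I-P_{j-1})\otimes I+P_{j-1}\otimes(I-P_1)+B_j^\top\Pi_jB_j .$$
Let $\delta_j=\|(I-P_j)\psi^{\otimes j}\|_*$. By (B.2), $\delta_1\le\sqrt{3/p}$ and $\delta_j\le\delta_{j-1}+2\sqrt{3/p}$. Therefore $\delta_J^2\le12J^2/p\le12K^{-16}$.

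*The moment tensor.* Give $\mathbb R\times\mathbb R^D$ the norm $(t^2+|v|^2)^{1/2}$, and put
$$T=\mathbb E\big[\psi(x)^{\otimes J}\otimes(1,x)\big],\qquad\hat T=\frac1{n_1}\sum_a\Phi_a\otimes(1,\hat x_a(0)).$$
Operators below act on the first factor. For scalar $\varphi$, Cauchy–Schwarz gives $\|\mathbb E\varphi f\|^2\le\|f\|_*^2\,\mathbb E\varphi^2$. Summing over orthonormal coordinates of $(1,x)$ gives $\|(I-P_J)T\|_F^2\le2\delta_J^2$.

Given $x$, the vectors $\Phi$ and $\hat x(0)$ use disjoint entries and are independent. Their conditional second moments satisfy $\mathbb E\|\Phi\|^2\le p$ and $\mathbb E|\hat x(0)|^2\le1+2D/b$. Thus $\mathbb E\hat T=V_JT$, and
$$\mathbb E\|T-V_J^\top\hat T\|_F^2\le2\delta_J^2+\frac{p(2+2D/b)}{n_1}\le K^{-15}.$$

Finally, $(Z,S)-(\hat Z,\hat S)$ is the contraction of $T-V_J^\top\hat T$ with the independent vector $A$. Since $\mathbb EAA^\top\preceq I$ by (B.1), its mean square obeys the same bound. ∎

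## Appendix C: Controlling the Imputation Error

In this appendix we assume $d_\infty(Q_0,\mathcal M)\le c_0h_0$.

**Lemma C.1 (Certified Masks).** *A fresh mask is admissible with probability at least $1-e^{-cm/\mu^2}\ge1/2$. Every admissible mask satisfies*
$$|x-x'|_\Omega\ge|x-x'|/4\qquad\text{for all }x,x'\in\mathcal M .$$

**Proof.** Let $v=q-q'$ be a difference of points of $Q_0$ with $|v|\ge h_0/2$. It is entrywise within $2c_0h_0$ of a secant, so $\|v\|_\infty\le2\mu|v|$. The variables $v_{i_l}^2/|v|^2$ have mean $1$ and lie in $[0,4\mu^2]$. Chernoff's bound gives $\mathbb P(|v|_\Omega<|v|/2)\le e^{-b/16\mu^2}$. There are at most $4K^8$ pairs, and the first claim follows.

Let $\Omega$ be admissible. If $|x-x'|\ge3h_0/4$, replacing $x,x'$ by nearby landmarks gives
$$|x-x'|_\Omega\ge|x-x'|/2-3c_0h_0\ge0.4\,|x-x'| .$$
For a unit tangent vector $w$ at $x$, (E.1) shows that $\exp_x(h_0w)-x$ is entrywise within $c_0h_0/2$ of $h_0w$. The last display therefore implies $|w|_\Omega\ge1/3$.

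If $|x-x'|<3h_0/4$, write $x'=\exp_x(t)$ with $|x-x'|\le|t|\le2h_0$. By (E.1),
$$|x-x'|_\Omega\ge|t|/3-c_0|t|\ge|x-x'|/4 .\qquad∎$$

**Lemma C.2 (Imputation).** *Let $Q$ be $\rho$-accurate with $h/2\le\rho\le h_0$. Put $\eta=\eta(\rho)$ and $\varsigma=\sigma\sqrt{\Lambda/m}$. Fix $x\in\mathcal M$ and an admissible mask. With probability $1-(nD)^{-3}$ over the noise, and surely if $\sigma=0$, the least squares fit $g\in\mathcal H(Q,\rho)$ satisfies*
$$|g-x|\le C(\eta+\sqrt{\eta\sigma}+\varsigma),\qquad\|g-x\|_\infty\le C\mu(\eta+\sqrt{\eta\sigma}+\varsigma).$$

**Proof.** By (A.1) and (4.1), $\mathcal M$ has a $\rho^2/\tau$-net $G$ of at most $n^2$ points. By (A2), it is an $\eta$-net in $\|\cdot\|_\infty$. Write $\langle z,v\rangle_\Omega=b^{-1}\sum_{l\le b}z_lv_{i_l}$. Gaussian tail bounds give, with the stated probability,
$$\Big(b^{-1}\sum_{l\le b}z_l^2\Big)^{1/2}\le\sigma+C\varsigma,\qquad\langle z,x'-x\rangle_\Omega\le C\varsigma|x'-x|_\Omega\quad\text{for all }x'\in G .$$

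By Lemma E.1(b), there are $g^*\in\mathcal H(Q,\rho)$ and $x'\in G$ with $\|g^*-x\|_\infty\le145\eta$ and $\|g-x'\|_\infty\le146\eta$. Put $\Delta=|x'-x|_\Omega$. Optimality of $g$ gives
$$|g-x|_\Omega^2\le|g^*-x|_\Omega^2+2\langle z,g-g^*\rangle_\Omega\le C\big(\eta^2+\eta(\sigma+\varsigma)+\varsigma\Delta\big).$$
Since $\Delta\le|g-x|_\Omega+146\eta$, we obtain $\Delta\le C(\eta+\sqrt{\eta\sigma}+\varsigma)$. Lemma C.1 gives $|x'-x|\le4\Delta$, and (A2) gives $\|x'-x\|_\infty\le4\mu\Delta$. Adding $\|g-x'\|_\infty$ finishes the proof. ∎

## Appendix D: Lower Bounds

Constants here may depend on $d$.

**Proof of Theorem 4.3(a).** *A code.* Let $k=20m$, and draw a uniform $k\times200k$ matrix over $\mathbb F_2$. Write its row space as a set $\mathcal C$ of sign vectors. Let $\mathcal C_0$ be generated by the first $k-1$ rows, and put $\mathcal C_1=\mathcal C\setminus\mathcal C_0$. We require two properties.

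- The $2^k$ words have pairwise normalized inner products in $[-0.1,0.1]$. By Hoeffding's inequality, this fails with probability at most $2^{k+1}e^{-k}<0.01$.
- Any $m$ columns of the first $k-1$ rows are linearly independent. This fails with probability at most $(4000e)^m2^{1-k}<0.03$.

Fix a matrix with both properties. Then any $m$ distinct coordinates of a uniform word of $\mathcal C_0$, or of its coset $\mathcal C_1$, are independent uniform signs. List $\mathcal C$ cyclically as $(w_j)_{j\in\mathbb Z/2^k\mathbb Z}$.

*Two manifolds.* Let $\chi\ge0$ be smooth, equal to $1$ on $[-\frac14,\frac14]$, supported in $[-\frac34,\frac34]$, and such that $\sum_j\chi(t-j)=1$. Let $\beta$ be smooth and supported in $[-\frac14,\frac14]$, with $0\le\beta\le\beta(0)=1$. For $a\in\{0,1\}$ and $t\in\mathbb R/2^k\mathbb Z$, put
$$\Gamma_a(t)=\Big(\sum_j\chi(t-j)w_j,\ \cos2\pi t,\ \sin2\pi t,\ \sum_{j:\,w_j\in\mathcal C_a}\beta(t-j)\Big).$$
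Take the product with $d-1$ unit circles. This gives $2d+2$ blocks. Repeat coordinates so that each block fills $D/(2d+2)$ of them, and call the image $\mathcal M_a$.

The first and second derivatives are bounded entrywise. We check that, even without the $\beta$ block,
$$|\Gamma_a(t)-\Gamma_a(t')|\ge c\min\{1,\operatorname{dist}(t,t')\}.\tag{D.1}$$
The cosine and sine blocks give this unless $t'$ is within a small constant $\delta$ of $t+j$, for an integer $j\not\equiv0$. The weight vectors $(\chi(t-i))_i$ and $(\chi(t+j-i))_i$ differ in at most four places, and by at least $1$ in $\ell^1$. The Gram matrix of four words is at least $0.7I$. So the code blocks differ by at least $0.4-C\delta$ in root mean square, which proves (D.1).

Lemma E.3 now gives the reach bound, (A1) with $N=N_02^k$, and (A2).

If $w_j\in\mathcal C_0$, the points of $\mathcal M_0$ with $t=j$ are at distance at least $c$ from $\mathcal M_1$. This follows from the $\beta$ block when $|t'-j|\le1/4$, and from (D.1) otherwise.

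*Equal laws.* The two manifolds coincide outside the pieces $|t-j|\le1/4$. Each such piece is $\{w_j\}\times E$ if it carries a bump and $\{w_j\}\times E'$ if not, where $E$ and $E'$ do not depend on $j$. The difference of the two volume measures is therefore
$$\Big(\sum_{w\in\mathcal C_0}\delta_w-\sum_{w\in\mathcal C_1}\delta_w\Big)\otimes(\operatorname{vol}_E-\operatorname{vol}_{E'}).$$
Its projection onto any $m$ coordinates vanishes, by the second property of the code. So the volumes are equal, and the uniform measures have the same marginals on any $m$ coordinates. ∎

**Proof of Theorem 4.3(b).** Let $\theta$ be uniform on $\mathbb R^d/\mathbb Z^d$. Divide this torus into cubes of side $h$ with centers $\theta_j$. Let half of the coordinates of $\Gamma(\theta)$ be equally many copies of $\cos2\pi\theta^{(l)}$ and $\sin2\pi\theta^{(l)}$, for $l\le d$. Let each remaining coordinate $i$ be
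$$h^2\sum_j\omega_{ij}\,\beta\big((\theta-\theta_j)/h\big).$$
Here $\beta$ is a smooth bump supported inside the centered unit cube, with $0\le\beta\le\beta(0)=1$, and the $\omega_{ij}$ are independent uniform signs. Lemma E.3 applies uniformly in $h$ and $\omega$.

Reveal the parameter $\theta$ of every sample. Flipping one sign affects only the entries with one index and with $\theta$ in one cube. It changes the law of the data by at most $mnh^d/D$ in total variation. If $\sigma>0$, it also changes it by at most $2mnh^{d+4}/(D\sigma^2)$ in Kullback–Leibler divergence. By the hypothesis and Pinsker's inequality, the total variation is at most $1/2$. So any estimator of $\omega$ misses at least a quarter of the signs in expectation.

Suppose a closed set $\widehat{\mathcal M}$ has error at most $\epsilon h^2$. For each $j$, choose a point of it whose first half is nearest to that of $\Gamma(\theta_j)$. This point is within $\epsilon h^2$ of some $\Gamma(\theta)$, and comparing first halves gives $\operatorname{dist}(\theta,\theta_j)\le C\epsilon h^2$. It is therefore within $C\epsilon h^2$ of $\Gamma(\theta_j)$, and its signs recover all but a fraction $C\epsilon^2$ of the $\omega_{ij}$.

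The error thus exceeds $\epsilon h^2$ with probability at least $1/4-C\epsilon^2$, which is at least $1/5$ for small $\epsilon$. ∎

## Appendix E: Supporting Lemmas

Integrating the second condition of (A2) twice gives
$$\|\exp_x(t)-x-t\|_\infty\le\tfrac12\eta(|t|),\qquad t\in T_x\mathcal M.\tag{E.1}$$
By [21, Proposition 6.3], points $x,x'\in\mathcal M$ with $|x-x'|\le\tau/2$ have geodesic distance at most $\tau-\tau\sqrt{1-2|x-x'|/\tau}\le2|x-x'|$. So $x'=\exp_x(t)$ for some $t$ with $|t|\le2|x-x'|$.

**Lemma E.1 (Signal Averages and Local Hulls).**

*(a) If $x\in\mathcal M$ and $R\le\tau/2$, every convex combination of points of $\mathcal M\cap B(x,R)$ is within $4\eta(R)$ of $\mathcal M$ in $\|\cdot\|_\infty$.*

*(b) If $Q$ is $\rho$-accurate and $\rho\le h_0$, then $d_\infty(\mathcal H(Q,\rho),\mathcal M)\le145\,\eta(\rho)$.*

**Proof.** (a) Write the points as $\exp_x(t_a)$ with $|t_a|\le2R$, and let $\bar t$ be the same convex combination of the $t_a$. By (E.1), both the given combination and $\exp_x(\bar t)$ are within $2\eta(R)$ of $x+\bar t$.

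(b) Put $\eta=\eta(\rho)\le c_0\rho$. Give each landmark a representative on $\mathcal M$ within $\eta$ in $\|\cdot\|_\infty$. The representatives of $Q\cap B(q,5\rho)$ lie within $6\rho$ of that of $q$. By (a), every point of the hull is within $\eta+4\eta(6\rho)=145\eta$ of $\mathcal M$.

Conversely, fix $x\in\mathcal M$. For each unit $w\in T_x\mathcal M$, choose a landmark $q_w$ within $\rho$ of $\exp_x(3\rho w)$. Its representative $x_w$ satisfies
$$|x_w-x-3\rho w|\le\rho+5.5\eta\le1.5\rho .$$
Write $x_w=\exp_x(t_w)$ with $|t_w|\le9\rho$, using one vector per landmark. Then $\|x_w-x-t_w\|_\infty\le41\eta\le\rho$, so $\langle t_w,w\rangle\ge\rho/2>0$.

This holds for every $w$, so $0$ lies in the convex hull of the finitely many $t_w$. The corresponding combination of the $q_w$ is within $42\eta$ of $x$ in $\|\cdot\|_\infty$. All $q_w$ are within $4\rho$ of $x$, hence within $5\rho$ of a single landmark. So this combination belongs to $\mathcal H(Q,\rho)$. ∎

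**Lemma E.2 (Noise Averages).** *Fix clean points $x_1,\dots,x_k$ and guesses with $\|g_a-x_a\|_\infty\le\delta$. If $kb\ge D\Lambda$, then with probability $1-(nD)^{-3}$,*
$$\Big\|\frac1k\sum_a\big(\hat x_a(g_a)-x_a\big)\Big\|_\infty\le C(\delta+\sigma)\sqrt{\frac{D\Lambda}{kb}} .$$

**Proof.** Coordinate $i$ of this vector is the average of the $kb$ independent centered variables
$$D\,\mathbf 1\{i_l=i\}(x_{a,i}-g_{a,i}+z_l)-(x_{a,i}-g_{a,i}).$$
For $j\ge2$, their $j$-th absolute moments are at most $j!\,D^{j-1}(C(\delta+\sigma))^j$. By Bernstein's inequality, the average is at most $C(\delta+\sigma)\big(\sqrt{D\Lambda/(kb)}+D\Lambda/(kb)\big)$ in absolute value, except with probability $e^{-4\Lambda}$. Take a union bound over $i$. ∎

**Lemma E.3 (Smooth Latent Models).** *Let $\Theta$ be a product of $d$ circles of length at least $1$. Let $\Gamma:\Theta\to[-1,1]^D$ be smooth, with first and second derivatives bounded entrywise by $C'$, and suppose that*
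$$|\Gamma(\theta)-\Gamma(\theta')|\ge c'\min\{1,\operatorname{dist}(\theta,\theta')\}.$$
*Then $\Gamma(\Theta)$ has reach at least $\tau$ and satisfies (A2). Both its uniform measure and the image of the uniform measure on $\Theta$ satisfy (A1) with $N=N_0\operatorname{vol}(\Theta)$. The constants $\tau,\mu,N_0$ depend only on $d,c',C'$.*

**Proof.** Let $v=\Gamma(\theta')-\Gamma(\theta)$ and $s=\min\{1,\operatorname{dist}(\theta,\theta')\}$. Then $\|v\|_\infty\le Cs\le C|v|$. The distance from $v$ to the tangent space at $\Gamma(\theta)$ is at most $Cs^2\le C|v|^2$. Federer's formula [23, Theorem 4.18],
$$\operatorname{reach}(\mathcal M)^{-1}=\sup_{x\ne x'}\frac{2\operatorname{dist}(x'-x,T_x\mathcal M)}{|x'-x|^2},$$
then bounds the reach from below.

Along a unit-speed geodesic, $\gamma''=\nabla^2\Gamma(\dot\theta,\dot\theta)+\nabla\Gamma\,\ddot\theta$, and the second term cancels the tangential part of the first. The singular values of $\nabla\Gamma$ are bounded above and below. Hence $\dot\theta$ and $\ddot\theta$ are bounded, and so is $\|\gamma''\|_\infty$.

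Finally, $\Gamma$ is Lipschitz and its Jacobian is bounded above and below. Under either measure, a ball of radius $\rho\le\tau$ centered on the image therefore has mass at least $c\rho^d/\operatorname{vol}(\Theta)$. ∎
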